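\documentclass[final]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}
\allowdisplaybreaks

\title[Mixtures of Maxwellians and the Limits of FourierSpecNet]{Mixtures of Maxwellians under Hard-Sphere Collisions and the Accuracy Limits of FourierSpecNet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
FourierSpecNet replaces the Boltzmann collision operator by a bilinear network of fixed bandwidth $N$, trained on Gaussian data. We determine how accurate it can be along true solutions, for the elastic kernel $|v-v_*|^\alpha$ with $0<\alpha\le1$ in dimensions two and three. We prove that the homogeneous equation preserves mixtures of concentric Maxwellians whose initial temperatures lie in a compact subset of $(0,\infty)$. Unless these temperatures are all equal, the Gaussian decay of the Fourier transform becomes exponential decay at every positive time. We find the small-time asymptotics of the decay rate. Its long-time limit is at most the imaginary zero of the equilibrium collision frequency, and this bound is sharp near equilibrium. For these data, the least whole-space error at a fixed time, over all ranks, weights and boxes of half-width between $1$ and $N$, lies between $\exp(-CN^{2/3})$ and $\exp(-cN^{2/3})$. If the datum is a training sample made of two distinct concentric Gaussians, a uniform training error $\varepsilon$ guarantees an operator error $\exp(-c\sqrt{\log(1/\varepsilon)})$ along the solution on bounded time intervals, for networks of polylogarithmic norm. Only the constant $c$ can be improved. For short times, both lower bounds also hold with high probability for random pairs of non-concentric Gaussians.
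\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Motivation and main results}
Fourier spectral methods are among the most accurate solvers for the Boltzmann equation, but each evaluation of the collision operator is expensive. Lee, Jung, Lim and Hwang~\cite{LJLH} proposed FourierSpecNet, which keeps the convolution structure of the fast spectral method and learns its weights. The weights live on a fixed band of $N$ modes in each direction. They are fitted on Gaussians, sums of two Gaussians, and Gaussians multiplied by quadratic polynomials. The trained operator is then integrated in time, at any resolution.

This design presumes that the solution is about as easy to resolve as the training data. Two questions follow. How fast can the error decrease with $N$? How much accuracy along a solution does a given training error guarantee? The consistency estimate of~\cite{LJLH} gives no rate in the bandwidth and does not involve the training set.

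For Maxwellian molecules, solutions that start from concentric Gaussians keep a Gaussian spectrum. We show that hard spheres behave differently. Our starting point is a sign property: a collision between two Maxwellians of inverse temperatures $p$ and $q$ transfers \emph{nonnegative} mass to other Maxwellians, with inverse temperatures up to $p+q$. Repeated collisions therefore create arbitrarily narrow Gaussians, and these cannot cancel.

All results concern the elastic kernel $|v-v_*|^\alpha$ with $0<\alpha\le1$ and $d\in\{2,3\}$. The first three concern non-Maxwellian mixtures of concentric Maxwellians, as in \eqref{eq:H} below.
\begin{itemize}
\item \textbf{Invariance of mixtures and exponential spectra} (Theorem~\ref{thm:main}). The solution remains a mixture. At every $t>0$ it has a finite positive radius of analyticity $r(t)$, and its Fourier transform has exponential upper and lower bounds. We find the behavior of $r(t)$ as $t\to0$ and a sharp universal bound as $t\to\infty$.
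\item \textbf{Optimal rate in the bandwidth} (Theorem~\ref{thm:band}). At a fixed time, no rank, weights or box of half-width in $[1,N]$ give a whole-space error below $\exp(-CN^{2/3})$. The Fourier--Galerkin weights attain $\exp(-cN^{2/3})$.
\item \textbf{Optimal rate in the training error} (Theorem~\ref{thm:train}). For a two-Gaussian datum from the training family and networks of polylogarithmic norm, a training error $\varepsilon$ guarantees an operator error $\exp(-c\sqrt{\log(1/\varepsilon)})$ along the solution. This is optimal up to $c$, so no bound of the form $C\varepsilon^{\vartheta}$ holds.
\item \textbf{Typical training samples} (Theorem~\ref{thm:random}). For short times, both lower bounds hold with high probability when the centers and widths of two Gaussians are drawn at random.
\end{itemize}

\subsection{Boltzmann equation}
Throughout, $d\in\{2,3\}$, $0<\alpha\le1$ and $a=\alpha/2$. We study
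\begin{equation}\label{eq:BE}
\partial_tf=Q(f,f),\qquad f(0)=f_0,\qquad v\in\R^d .
\end{equation}
The symmetric bilinear operator $Q$ is defined by
\begin{multline}\label{eq:weak}
\int Q(g,h)\varphi\,dv=\frac12\iiint|v-v_*|^\alpha g(v)h(v_*)\\
\times\big[\varphi(v')+\varphi(v_*')-\varphi(v)-\varphi(v_*)\big]\,d\omega\,dv_*\,dv,
\end{multline}
where $v',v_*'=\frac12(v+v_*\pm|v-v_*|\omega)$ and $d\omega$ is the uniform probability on $S^{d-1}$. Hard spheres correspond to $\alpha=1$. For $f_0\ge0$ of finite mass and energy, there is exactly one nonnegative weak solution that conserves mass, momentum and energy~\cite{MW,LM}. We call it the solution.

We write $\hat g(\xi)=\int g e^{-i\xi\cdot v}dv$ and $\|g\|=\|g\|_{L^2(\R^d)}$. Positive constants $c,C$ may change from line to line.

\subsection{Mixtures of Maxwellians and the collision frequency}
Let $G_b(v)=(b/2\pi)^{d/2}e^{-b|v|^2/2}$, so that $\hat G_b(\xi)=e^{-|\xi|^2/(2b)}$. Our main assumption is
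\begin{equation}\label{eq:H}
f_0=\int G_b\,d\mu_0(b),\qquad 0<p_0:=\min\operatorname{supp}\mu_0<p_1:=\max\operatorname{supp}\mu_0<\infty,
\end{equation}
where $\mu_0$ is a probability measure. The temperature of $f_0$ is $\Theta=\int b^{-1}d\mu_0$. The basic example is $f_0=\frac12(G_{p_0}+G_{p_1})$.

For $\delta\ge0$ put
\[
m_\delta(\lambda)=\frac{2^aa}{\Gamma(1-a)}(\lambda+\delta)^{-1-a},\qquad
\Phi_\delta(u)=\int_0^\infty\big(1-e^{-\lambda|u|^2/2}\big)m_\delta(\lambda)\,d\lambda .
\]
Then $\Phi_0(u)=|u|^\alpha$. For $\delta>0$ the kernel $\Phi_\delta$ is bounded, and $\Phi_\delta\uparrow\Phi_0$ as $\delta\downarrow0$.

The collision frequency $|\cdot|^\alpha*G_{1/\theta}$, evaluated at an imaginary velocity $iy$ with $|y|^2=2X$, equals
\begin{equation}\label{eq:nu}
\nu(\theta,X)=\int_0^\infty\Big[1-(1+\lambda\theta)^{-d/2}e^{X\lambda/(1+\lambda\theta)}\Big]m_0(\lambda)\,d\lambda .
\end{equation}
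This function is concave in $\theta$, because the subtracted term is log-convex. It is positive at $X=0$, decreases strictly to $-\infty$ in $X$, and satisfies $\nu(\theta,X)=\theta^a\nu(1,X/\theta)$. We define $r_*>0$ by $\nu(1,r_*^2/2)=0$. Equivalently, ${}_1F_1(-\alpha/2;d/2;r_*^2/2)=0$. For hard spheres, $r_*\approx1.778$ if $d=2$ and $r_*\approx2.124$ if $d=3$.

\subsection{Related works}
The spectral method and its fast versions are developed in~\cite{PR,MP,GHHH}. Convergence to the periodized equation is proved in~\cite{FM,HQY}. Errors relative to the whole-space solution are estimated in~\cite{AGT} and recently by Gui, He and Liu~\cite{GHL}, who extend the numerical solution by zero as we do. These results are upper bounds, algebraic in the number of modes, for data of Sobolev regularity. Wang and Cai~\cite{WC} learn a collision operator that keeps a pointwise loss term. Its output is not band-limited, so Theorem~\ref{thm:band} does not apply to it.

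Sobolev regularity is propagated for cutoff hard potentials~\cite{MV}. For Maxwellian molecules, Desvillettes, Furioli and Terraneo~\cite{DFT} propagate Gevrey and Gaussian bounds on $\hat f$. Theorem~\ref{thm:main} shows that the Gaussian bound fails for every $\alpha\in(0,1]$, as does any bound $Ce^{-c|\xi|^s}$ with $s>1$.

Expanding an isotropic solution in Maxwellians is an old idea, due to Ender and Ender~\cite{EE}. It is also known as the temperature transform~\cite{Er,BFG}. For Maxwellian molecules, the invariance of positive mixtures is immediate from Bobylev's formula~\cite{Bo}. We claim no novelty for the existence of a representation such as Lemma~\ref{lem:formula}. We know of no earlier proof of its positivity for $\alpha>0$, or of the consequences drawn here. Positive cascades to high frequency were used by Montgomery-Smith~\cite{MS} for a model of the Navier--Stokes equations. The passage from special to typical parameters by subharmonicity follows an idea of Herman~\cite{He}.

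\subsection{Outline of the paper}
Section~\ref{sec:fourier} describes the networks and their Galerkin weights. Section~\ref{sec:mix} studies \eqref{eq:BE} on mixtures. Section~\ref{sec:limits} derives the accuracy limits, and Section~\ref{sec:concl} states what remains open. The long-time bound is proved in Appendix~\ref{app}.

\section{Fourier spectral method and FourierSpecNet}\label{sec:fourier}
Let $D_T=[-T,T]^d$ and $\xi_k=\pi k/T$, and let $g_k=(2T)^{-d}\int_{D_T}ge^{-i\xi_k\cdot v}dv$. We write $N\ge2$ for the bandwidth, called $N_{\rm trun}$ in~\cite{LJLH}, and always assume $1\le T\le N$. A FourierSpecNet of rank $M$ is the bilinear map
\[
Q^{nn}(g,h)_k=\sum_{j=1}^M\gamma^{nn}_j(k)\sum_{l+m=k}\alpha^{nn}_j(l)g_l\,\beta^{nn}_j(m)h_m ,
\]
where all weights vanish outside $\{\|k\|_\infty\le N\}$. Inputs are restricted to $D_T$, and outputs are extended by zero. The same convention applies to the projection $P_N$ onto these modes. We denote by $\|Q^{nn}\|$ the bilinear operator norm on $L^2$.

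The network never changes a mode outside its band. We therefore call $u\in L^2(D_T)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
|u_k|\le|(f_0)_k|\qquad\text{whenever }\|k\|_\infty>N .
\end{equation}
Start from $f_0$, or from its Fourier truncation at any resolution, and integrate $\partial_tu=Q^{nn}(u,u)$ exactly or by a Runge--Kutta method. The result is always admissible.

Let $Q^R$ be the collision operator on periodic functions with relative speeds restricted to $|v-v_*|\le R=4T/(3+\sqrt2)$. Note that $T/2<R<T$. The Galerkin operator is $Q^G(g,h)=P_NQ^R(P_Ng,P_Nh)$. Its coefficients have the form $\sum_{l+m=k}\hat B(l,m)g_lh_m$, so it is a FourierSpecNet with one branch for each mode $m$.

By the weak form, $\|Q^R(g,h)\|_{L^1}\le2T\|g\|_{L^1}\|h\|_{L^1}$ on $D_T$. The projection $P_N$ has norm $O((\log N)^d)$ on $L^1$, and norm $O(N^{d/2})$ from $L^1$ to $L^2$. Hence
\begin{equation}\label{eq:Gbounds}
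\|Q^G\|\le CN^C,\qquad \|Q^G(g,h)\|_{L^1}\le CT(\log N)^{3d}\|g\|_{L^1}\|h\|_{L^1}.
\end{equation}

\begin{lemma}[Consistency for analytic inputs]\label{lem:cons}
Let $g$ be holomorphic in the tube $|\operatorname{Im}v|<y_0$, with $|g(v+iy)|\le Ae^{-\kappa|v|^2}$ there and $A\ge1$. Then
\[
\|g-P_Ng\|+\|Q^G(g,g)-Q(g,g)\|\le CN^CA^2\big(e^{-cT^2}+e^{-y_0N/T}\big),
\]
where $c,C$ depend only on $d$, $\kappa$ and a positive lower bound for $y_0$.
\end{lemma}
\begin{proof}
A contour shift gives $|\hat g(\xi)|\le CAe^{-y_0|\xi|}$. The periodization $\Pi g$ has coefficients $(2T)^{-d}\hat g(\xi_k)$. By Gaussian decay and Parseval's identity,
\[
\|g-\mathbf 1_{D_T}\Pi g\|\le CAe^{-cT^2},\qquad \|(I-P_N)\Pi g\|_{L^2(D_T)}\le CAe^{-y_0N/T}.
\]
This bounds $\|g-P_Ng\|$. Since $Q$ commutes with translations and collisions conserve energy, $Q(g,g)$ is holomorphic in the same tube and bounded by $CA^2e^{-\kappa|v|^2/2}$. So the same estimates hold for $Q(g,g)$, with $A^2$ in place of $A$.

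Let $g^\flat=g\mathbf 1_{|v|\le R/2}$. Its support has diameter at most $R$, and distinct periodic copies are at distance at least $2T-R>R$. Thus $Q^R(\Pi g^\flat,\Pi g^\flat)=\Pi Q(g^\flat,g^\flat)$. Now pass successively through
\[
Q^G(g,g),\qquad P_NQ^R(\Pi g^\flat,\Pi g^\flat),\qquad P_N\Pi Q(g,g),\qquad Q(g,g).
\]
The first difference is controlled by the $L^1$ bound for $Q^R$ and the estimates above. The second is controlled by $\|Q(g^\flat,g^\flat)-Q(g,g)\|_{L^1}\le CA^2e^{-cT^2}$. The third was estimated above.
\end{proof}

\begin{remark*}
We do not use \cite[Proposition~3.1]{LJLH}. For $r>0$, letting the resolution tend to infinity there would give $\|Q^R(g,g)-Q^{nn}(g,g)\|_{L^2(D_T)}\le\varepsilon\|g\|_{L^\infty}^2$ for all trigonometric polynomials $g$. This fails for small $\varepsilon$. Take $g=1+\frac12\cos(\xi_k\cdot v)$ and let $|k|\to\infty$. The $k$-th output of the network is zero, while that of $Q^R$ tends to $-\frac14\int_{|u|\le R}|u|^\alpha du$.
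\end{remark*}

\section{The Boltzmann equation on mixtures of Maxwellians}\label{sec:mix}

\begin{theorem}[Invariance of mixtures and exponential spectra]\label{thm:main}
Let $d\in\{2,3\}$ and $0<\alpha\le1$, and let $f$ be the solution of \eqref{eq:BE} with datum \eqref{eq:H}.
\begin{enumerate}
\item[(i)] For all $t\ge0$, $f(t)=\int G_b\,d\mu_t(b)$ with a probability measure $\mu_t$ on $[p_0,\infty)$.
\item[(ii)] For $t>0$, the largest tube $|\operatorname{Im}v|<r(t)$ to which $f(t)$ extends holomorphically has $0<r(t)<\infty$. The function $r$ is nonincreasing, and as $|\xi|\to\infty$,
\[
e^{-(r(t^-)+o(1))|\xi|}\le\hat f(t,\xi)\le e^{-(r(t)-o(1))|\xi|}.
\]
\item[(iii)] As $t\to0$, $r(t)\sim\sqrt{(2/p_1)\log(1/t)}$.
\item[(iv)] The limit $r(\infty)$ satisfies $r(\infty)\le r_*\sqrt\Theta$. Moreover, $r(\infty)/\sqrt\Theta\to r_*$ along any sequence of data \eqref{eq:H} with $p_1/p_0\to1$.
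\end{enumerate}
\end{theorem}

\begin{remark*}
The two rates in (ii) agree for all but countably many $t$. By (iv), relaxation does not restore the lost regularity, although the limiting Maxwellian is entire.
\end{remark*}

The proof rests on the following lemmas. Their constants depend on $d$, $\alpha$ and $p_0$, and $p_0$ is used only as a lower bound for the support.

\subsection{Collision of two Maxwellians}
Let $0\le\delta\le p_0\le q\le p$ and $S=p+q$. For $x\in[q,p]$ and $\lambda\ge0$ define
\[
b_x(\lambda)=\frac{pq+\lambda S}{x+\lambda},\qquad w(\lambda)=\Big(1+\frac{\lambda S}{pq}\Big)^{-d/2}.
\]
The function $b_x$ increases from $pq/x\in[q,p]$ to $S$, and $b_x'=(S-b_x)/(x+\lambda)$. Put $x(\tau)=p-(p-q)\tau$. On $(0,1)$ let $\beta_3(\tau)=1$ and $\beta_2(\tau)=\pi^{-1}(\tau(1-\tau))^{-1/2}$. For locally Lipschitz $\psi$ set
\begin{align}
J_x\psi&=\int_0^\infty\big[\psi(b_x(0))-w(\lambda)\psi(b_x(\lambda))\big]m_\delta(\lambda)\,d\lambda,\label{eq:J}\\
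L_{p,q}\psi=L_{q,p}\psi&=\int_0^1J_{x(\tau)}\psi\,\beta_d(\tau)\,d\tau-\tfrac12\big(J_p\psi+J_q\psi\big).\notag
\end{align}
Clearly $L_{p,p}=0$. Also $L_{p,q}$ annihilates $1$ and $1/b$, since $J_x\psi$ is then affine in $x$ and $\beta_d$ has mean $1/2$.

\begin{lemma}\label{lem:formula}
Let $Q_\delta$ be the collision operator with kernel $\Phi_\delta$, and let $\psi_\xi(b)=e^{-|\xi|^2/(2b)}$. The Fourier transform of $Q_\delta(G_p,G_q)$ at $\xi$ is $L_{p,q}\psi_\xi$.
\end{lemma}
\begin{proof}
Put $\xi^\pm=\frac12(\xi\pm|\xi|\omega)$. By rotation invariance (Bobylev's identity), the averages over $\omega$ of $e^{-i\xi\cdot v'}$, $e^{-i\xi\cdot v_*'}$ and $e^{-i(\xi^+\cdot v+\xi^-\cdot v_*)}$ coincide. A Gaussian integration gives
\begin{multline*}
\iint G_p(v)G_q(v_*)e^{-\lambda|v-v_*|^2/2}e^{-i(\xi^+\cdot v+\xi^-\cdot v_*)}dv_*dv\\
=w(\lambda)\exp\Big(-\frac{(q+\lambda)|\xi^+|^2+2\lambda\,\xi^+\!\cdot\xi^-+(p+\lambda)|\xi^-|^2}{2(pq+\lambda S)}\Big).
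\end{multline*}
Here $\xi^+\cdot\xi^-=0$, and $\tau=|\xi^+|^2/|\xi|^2$ has density $\beta_d$. The right side is therefore $w(\lambda)\psi_\xi(b_{x(\tau)}(\lambda))$. The two loss terms in \eqref{eq:weak} are the cases $\tau=1$ and $\tau=0$. Inserting the definition of $\Phi_\delta$ proves the claim.
\end{proof}

\begin{lemma}[Positivity]\label{lem:pos}
Let $\delta>0$ and $\bar m=\int_0^\infty m_\delta$. Then
\[
L_{p,q}\psi=\int\psi\,dK_{p,q}-\frac{\bar m}2\big(\psi(p)+\psi(q)\big),
\]
where $K_{p,q}$ is a nonnegative measure on $[q,S]$ of mass $\bar m$. On $(p,S)$ its density is at least
\[
k_{p,q}(b)=c\,(p-q)^2q^{d/2}p^{-d-2-\alpha}(S-b)^{d/2+a-1},
\]
with $c$ independent of $\delta$.
\end{lemma}
\begin{proof}
We may assume $q<p$. The image of $w\,m_\delta\,d\lambda$ under $b_x$ has density
\[
\rho_x(b)=\Big(\frac{pq}b\Big)^{d/2}\frac{(x+\lambda)^{1-d/2}m_\delta(\lambda)}{S-b},\qquad \lambda=\frac{bx-pq}{S-b},\qquad \frac{pq}x<b<S .
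\]
The formula for $L_{p,q}$ holds if $K_{p,q}$ is the sum of two measures. The first is the image of $\bar m\beta_d\,d\tau$ under $\tau\mapsto pq/x(\tau)$. The second has density
\begin{equation}\label{eq:dens}
\tfrac12\big(\rho_p(b)+\rho_q(b)\big)-\int_0^1\rho_{x(\tau)}(b)\beta_d(\tau)\,d\tau .
\end{equation}
The total mass is $\bar m$ because $L_{p,q}1=0$. It remains to check the sign.

\emph{The range $p<b<S$.} Only \eqref{eq:dens} contributes. As functions of $x\in[q,p]$, both $(x+\lambda)^{1-d/2}$ and $m_\delta(\lambda)$ are positive, nonincreasing and convex. Hence
\[
\partial_x^2\rho_x(b)\ge\Big(\frac{pq}b\Big)^{d/2}\frac{b^2(x+\lambda)^{1-d/2}m_\delta''(\lambda)}{(S-b)^3}\ge c\,q^{d/2}p^{-d-2-\alpha}(S-b)^{d/2+a-1}.
\]
We used $p<b<2p$ and the fact that $x+\lambda$ and $\lambda+\delta$ are at most $2p^2/(S-b)$. Now
\[
\rho_{x(\tau)}\le(1-\tau)\rho_p+\tau\rho_q-\tfrac12\tau(1-\tau)(p-q)^2\min_x\partial_x^2\rho_x .
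\]
Integrating against $\beta_d$ gives the lower bound $k_{p,q}$.

\emph{The range $q<b<p$.} Define $\tau_0$ by $x(\tau_0)=pq/b$, and let $D=pq/(b^2(p-q))$. The first measure has density $\bar mD\beta_d(\tau_0)$. Only $\tau<\tau_0$ contributes to the integral in \eqref{eq:dens}, and there $\tau=\tau_0(1-\lambda/\lambda_0)$ with $\lambda_0=b(p-q)\tau_0/(S-b)$. Since $x+\lambda\ge pq/b$, we have $\rho_x(b)\le pq\,m_\delta(\lambda)/(b(S-b))$. Since $\sqrt\tau\,\beta_d(\tau)$ is nondecreasing for $d=2,3$, it follows that
\[
\int_0^1\rho_{x(\tau)}(b)\beta_d(\tau)\,d\tau\le D\beta_d(\tau_0)\int_0^{\lambda_0}(1-\lambda/\lambda_0)^{-1/2}m_\delta(\lambda)\,d\lambda .
\]
It suffices to show that the last integral is at most $\bar m$, that is,
\begin{equation}\label{eq:half}
\int_0^{\lambda_0}\big[(1-\lambda/\lambda_0)^{-1/2}-1\big]m_\delta\,d\lambda\le\int_{\lambda_0}^\infty m_\delta\,d\lambda .
\end{equation}
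With $\lambda^{-3/2}$ in place of $m_\delta$, both sides equal $2\lambda_0^{-1/2}$. Indeed, $2(1-\sqrt{1-s})/\sqrt s$ is a primitive of $[(1-s)^{-1/2}-1]s^{-3/2}$. Because $\alpha\le1$, the function $\lambda^{3/2}m_\delta(\lambda)$ is nondecreasing. This proves \eqref{eq:half}.
\end{proof}

\begin{lemma}\label{lem:bounds}
The bracket in \eqref{eq:J} is bounded in modulus by
\begin{equation}\label{eq:bracket}
C\min(1,\lambda)\Big(\sup_{[q,S]}|\psi|+\operatorname*{ess\,sup}_{pq/x<b<S}\frac{S-b}x|\psi'(b)|\Big).
\end{equation}
Moreover, the following hold uniformly in $\delta\in[0,p_0]$.
\begin{enumerate}
\item[(a)] If $\psi\ge0$ is convex and nondecreasing, then $|L_{p,q}\psi|\le C\psi(S)$.
\item[(b)] If $\psi$ is supported within distance $p_0$ of $\{p,q\}$, then $|L_{p,q}\psi|\le C(\|\psi\|_\infty+\|\psi'\|_\infty)$.
\item[(c)] If $\psi\ge0$ and $\psi(p)=\psi(q)=0$, then $L_{p,q}\psi\ge\int_p^S\psi\,k_{p,q}\,db\ge0$.
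\end{enumerate}
\end{lemma}
\begin{proof}
The bound \eqref{eq:bracket} follows from $0\le1-w\le\min(1,d\lambda/p_0)$ and $b_x'\le(S-b_x)/x$. Note that $\int\min(1,\lambda)m_0\,d\lambda<\infty$. For (a), use $(S-b)\psi'(b)\le\psi(S)$.

For (b), it is enough to show $(S-b)/x\le2$ on the support. If $b\ge p-p_0$, then $S-b\le2q\le2x$. If $pq/x<b\le q+p_0$, then $x\ge p/2$ and $S-b\le p$.

Part (c) is Lemma~\ref{lem:pos} for $\delta>0$, and follows by dominated convergence for $\delta=0$.
\end{proof}

\subsection{Evolution of the mixing measure}
\begin{lemma}\label{lem:exist}
There is a weakly continuous curve $\mu_t$ of probability measures on $[p_0,\infty)$ with $f(t)=\int G_b\,d\mu_t$ and $\int b^{-1}d\mu_t=\Theta$. With $\delta=0$, it satisfies
\begin{equation}\label{eq:mu}
\frac d{dt}\int\psi\,d\mu_t=\iint L_{p,q}\psi\,d\mu_t(p)\,d\mu_t(q)
\end{equation}
for locally Lipschitz $\psi$ such that $\psi$ and $\psi'$ grow at most polynomially. For $X>0$ and $s\le t$, the moment $E_t(X)=\int e^{Xb}d\mu_t$ satisfies
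\begin{equation}\label{eq:expmom}
\frac{E_t(X)-1}{E_t(X)+1}\le e^{2C(t-s)}\frac{E_s(X)-1}{E_s(X)+1},
\end{equation}
and in particular is finite, whenever the right side is less than $1$.
\end{lemma}
\begin{proof}
For $\delta>0$, equation \eqref{eq:mu} is solved by the Wild sum
\[
\mu_t^\delta=e^{-\bar mt}\sum_{n\ge1}(1-e^{-\bar mt})^{n-1}\mu^{(n)},\qquad
\mu^{(n)}=\frac1{(n-1)\bar m}\sum_{j=1}^{n-1}\iint K_{p,q}\,d\mu^{(j)}d\mu^{(n-j)},
\]
with $\mu^{(1)}=\mu_0$. By Lemma~\ref{lem:pos}, $\mu^{(n)}$ is a probability measure on $[p_0,np_1]$. So all moments of $\mu_t^\delta$ are finite. Lemma~\ref{lem:bounds}(a) gives $\frac d{dt}\int b^kd\mu_t^\delta\le C2^k\int b^kd\mu_t^\delta$, so they are locally bounded in $t$, uniformly in $\delta$.

By \eqref{eq:bracket}, $t\mapsto\int\psi\,d\mu_t^\delta$ is locally equi-Lipschitz for bounded Lipschitz $\psi$. The theorems of Prokhorov and Arzel\`a--Ascoli give a weakly continuous limit $\mu_t$ along a sequence $\delta\to0$. Again by \eqref{eq:bracket}, $L_{p,q}\psi$ is continuous and polynomially bounded in $(p,q)$, and converges locally uniformly as $\delta\to0$. Hence \eqref{eq:mu} passes to the limit.

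Taking $\psi=\psi_\xi$ shows that $\int G_b\,d\mu_t$ solves \eqref{eq:BE}. Taking $\psi=1/b$ shows that it conserves energy. It has unit mass and zero momentum, so it equals $f$ by uniqueness.

Finally, let $e_n(y)=\sum_{k\le n}y^k/k!$ and $Y=\int e_n(Xb)\,d\mu_t$. We have $e_n(y+y')\le e_n(y)e_n(y')$ for $y,y'\ge0$. Lemma~\ref{lem:bounds}(a) for $\psi=e_n(Xb)-1$ therefore gives $Y'\le C(Y^2-1)$. Integrate and let $n\to\infty$.
\end{proof}

From now on $\delta=0$.

\subsection{The cascade to low temperatures}
Fix $0<h\le p_0/1000$, and let $W_t(B)=\mu_t((B-h,B+h))$ be the mass of the \emph{window} at $B$. Constants in this subsection may also depend on $h$. The next lemma says that windows persist, and that two separated windows feed a window near their sum.

\begin{lemma}\label{lem:window}
There is $\Delta_0\in(0,1]$ such that the following hold for $0\le t-s\le\Delta_0$.
\begin{enumerate}
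\item[(a)] For each $B$ there is $B'$ with $|B'-B|\le10h$ and $W_t(B')\ge cW_s(B)$.
\item[(b)] If $B_2>0$ and $B_1\ge B_2+10h$, there is $B'$ with $|B'-B_1-B_2|\le10h$ and
\[
W_t(B')\ge c(t-s)B_1^{-6}W_s(B_1)W_s(B_2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a center $P$ and $h_0\in\{2h,9h\}$, consider the expanding tent
\[
\psi_u(b)=\big(h_0+C_1(u-s)-|b-P|\big)_+,\qquad s\le u\le t,
\]
and set $\Delta_0=\min(1,h/C_1)$. Its support has length at most $20h$. If $\psi_u(p)>0$ or $\psi_u(q)>0$, Lemma~\ref{lem:bounds}(b) gives $|L_{p,q}\psi_u|\le C_1/2$ for a suitable $C_1$. These pairs contribute at least $-C_1\mu_u(\psi_u>0)$ to \eqref{eq:mu}.

The growth of the tent contributes at least $C_1\mu_u(\psi_u>0)$ to the lower right derivative of $\int\psi_u\,d\mu_u$, since the set $\{\psi_u>0\}$ is open and $\mu_u$ is weakly continuous. By Lemma~\ref{lem:bounds}(c),
\begin{equation}\label{eq:tent}
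\int\psi_t\,d\mu_t\ge\int\psi_s\,d\mu_s+\int_s^t\iint_{\substack{q<p\\ \psi_u(p)=\psi_u(q)=0}}\int_p^S\psi_u\,k_{p,q}\,db\,d\mu_u\,d\mu_u\,du .
\end{equation}
Taking $P=B$ and $h_0=2h$ gives $\mu_t((B-3h,B+3h))\ge W_s(B)/3$. Covering this interval by five windows proves (a).

For (b), take $P=B_1+B_2$ and $h_0=9h$. Keep only the pairs with $|p-B_1|<3h$ and $|q-B_2|<3h$. By the bound just proved, they have mass at least $W_s(B_1)W_s(B_2)/9$ at each time $u$. For these pairs $p-q\ge h$, the tent vanishes at $p$ and $q$, and $\psi_u\ge2h$ on $[S-h,S]$. Since $d+2+\alpha\le6$, the innermost integral in \eqref{eq:tent} is at least $cB_1^{-6}$. Covering $(P-10h,P+10h)$ by nineteen windows proves (b).
\end{proof}

Define
\[
X(t)=\sup\{X\ge0:E_t(X)<\infty\},\qquad
\bar X(t)=\limsup_{B\to\infty}\frac1B\log\frac1{\mu_t([B,\infty))}.
\]
By Markov's inequality, $X(t)\le\bar X(t)$. We now show that a single distant window forces a lower bound on the whole tail.

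\begin{lemma}\label{lem:cascade}
Let $0<\Delta\le\Delta_0$, $B_0\ge p_0/2$ and $B\ge100B_0$. Then
\[
\bar X(s+\Delta)\le\frac1{B-60h}\log\frac{CB^{12}}{\Delta^2W_s(B)W_s(B_0)} .
\]
\end{lemma}
\begin{proof}
Let $t_n=s+\Delta(1-\frac1{2n})$. Lemma~\ref{lem:window} gives windows at time $t_1$ with centers $P_1$ and $P_1'$, within $10h$ of $B$ and $B+B_0$ respectively. Both have mass at least $\theta_1=c\Delta B^{-6}W_s(B)W_s(B_0)$.

We construct centers $P_n$, with masses $\theta_n=W_{t_n}(P_n)$ for $n\ge2$, such that
\[
nB-30h(2n-1)\le P_n\le n(B+B_0)+30h(2n-1).
\]
In particular, $0.99nB\le P_n\le1.02nB$. For $n=2$, apply Lemma~\ref{lem:window}(b) to $P_1'$ and $P_1$, and set $n_1=n_2=1$.

For $n\ge3$ we split unevenly, because equal temperatures do not interact. Let $n_1=\lfloor n/3\rfloor$ and $n_2=n-n_1\ge2n_1$. Carry the windows at $P_{n_1}$ and $P_{n_2}$ to time $t_{n-1}$ by Lemma~\ref{lem:window}(a). Their centers are then more than $10h$ apart, so part (b) applies on $[t_{n-1},t_n]$. These three steps displace the sum of the centers by at most $30h$, as required.

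Since $t_n-t_{n-1}\ge\Delta/(2n^2)$, we obtain for all $n\ge2$
\[
\theta_n\ge\kappa\,n^{-8}\theta_{n_1}\theta_{n_2},\qquad\kappa=c\Delta B^{-6}\le1 .
\]
Put $u_n=\kappa\theta_n(8n)^{-8}$. As $8n_1n_2\ge n^2$, we have $u_n\ge u_{n_1}u_{n_2}$. Hence $\theta_n\ge u_n\ge u_1^n$. A last use of part (a) gives $\mu_{s+\Delta}([n(B-60h),\infty))\ge cu_1^n$ for all $n$. The lemma follows by monotonicity of the tail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)--(iii)]
Part (i) is Lemma~\ref{lem:exist}. Since $E_0(X)\le e^{Xp_1}$, inequality \eqref{eq:expmom} gives
\begin{equation}\label{eq:Xlow}
X(t)\ge p_1^{-1}\log\coth(Ct)>0 .
\end{equation}

Take $h\le\min(p_0,p_1-p_0)/1000$, $0<t\le\Delta_0$ and $n\ge200$. Both $W_0(p_0)$ and $W_0(p_1)$ are positive. At every time in $[0,t]$, Lemma~\ref{lem:window}(a) provides a window of mass at least $cW_0(p_1)$ centered within $10h$ of $p_1$. Divide $[0,t/2]$ into $n$ equal steps. In the first step, apply Lemma~\ref{lem:window}(b) to $p_1$ and $p_0$. In each later step, apply it to the window just obtained and the window near $p_1$. This produces $B$ with
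\[
|B-np_1-p_0|\le20nh,\qquad W_{t/2}(B)\ge c_nt^n,
\]
where $c_n$ is independent of $t$. Lemma~\ref{lem:cascade} with $s=\Delta=t/2$ and $B_0$ near $p_1$ shows that $\bar X(t)<\infty$ and
\[
\limsup_{t\to0}\frac{\bar X(t)}{\log(1/t)}\le\frac{n+2}{n(p_1-20h)} .
\]
Let $n\to\infty$ and then $h\to0$. With \eqref{eq:Xlow}, this yields $X(t)\sim p_1^{-1}\log(1/t)$.

Next let $0<t-s\le\Delta_0$ and $X>X(s)$. There are arbitrarily large $B$ with $W_s(B)\ge e^{-XB}$, since otherwise $X(s)\ge X$. Lemma~\ref{lem:cascade}, with any fixed $B_0\in\operatorname{supp}\mu_s$, gives $\bar X(t)\le X$. Iterating in time,
\[
X(t)\le\bar X(t)\le X(s)<\infty\qquad\text{for all }0<s<t .
\]

We have $|G_b(v+iy)|=G_b(v)e^{b|y|^2/2}$, so $f(t)$ is holomorphic for $|y|^2<2X(t)$. On the imaginary axis it is the Laplace transform of a positive measure in the variable $|y|^2/2$. By Landau's theorem, such a transform is singular at its abscissa of convergence. Thus $r(t)=\sqrt{2X(t)}$, which proves (iii) and the first claims of (ii).

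Finally, for all $X,B>0$,
\[
e^{-|\xi|^2/(2B)}\mu_t([B,\infty))\le\hat f(t,\xi)\le E_t(X)e^{-\sqrt{2X}|\xi|}.
\]
On the right let $X\uparrow X(t)$. On the left take $B=|\xi|/\sqrt{2\bar X(t)}$ and use $\sqrt{2\bar X(t)}\le r(t^-)$. This proves (ii).
\end{proof}

\section{Accuracy limits of FourierSpecNet}\label{sec:limits}
Fix $t>0$. Constants may now depend on $t$ and $f_0$. For data \eqref{eq:H}, Theorem~\ref{thm:main} and the positivity of $\hat f$ give
\begin{equation}\label{eq:flow}
|\hat f(t,\xi)|\ge e^{-C(1+|\xi|)}\qquad\text{for all }\xi .
\end{equation}
By \eqref{eq:expmom}, there is also $X>0$ such that
\begin{equation}\label{eq:fup}
\sup_{s\le t}E_s(2X)<\infty .
\end{equation}

\subsection{Optimal rate in the bandwidth}
\begin{theorem}\label{thm:band}
Assume \eqref{eq:H} and let $N$ be large.
\begin{enumerate}
\item[(i)] For every $T\in[1,N]$, every admissible $u$ satisfies $\|f(t)-u\|\ge\exp(-CN^{2/3})$. This includes the solution computed by any FourierSpecNet of bandwidth $N$.
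\item[(ii)] For $T=N^{1/3}$, the solution of $\partial_su=Q^G(u,u)$ with $u(0)=P_Nf_0$ exists on $[0,t]$ and satisfies $\|f(t)-u(t)\|\le\exp(-cN^{2/3})$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:lower}
Let $f_0$ be as in \eqref{eq:H}, or the average of two Maxwellians of unit mass. Let $u$ be admissible with $\|f(t)-u\|\le1$. Then, for $\|k\|_\infty>N$,
\begin{align}
\|f(t)-u\|&\ge ce^{-CT^2},\label{eq:tail}\\
CT^{d/2}\|f(t)-u\|^{1/2}&\ge|\hat f(t,\xi_k)|-e^{-c|\xi_k|^2}-Ce^{-cT^2}.\label{eq:mode}
\end{align}
The constants are uniform when the centers and temperatures range over compact sets.
\end{lemma}
\begin{proof}
The collision frequency of $f$ is at most $C(1+|v|)$. Hence $f(t,v)\ge e^{-Ct(1+|v|)}f_0(v)\ge ce^{-C|v|^2}$. Since $u=0$ outside $D_T$, this gives \eqref{eq:tail}.

By \eqref{eq:adm}, $|\hat u(\xi_k)|\le|\hat f_0(\xi_k)|+\|f_0\|_{L^1(D_T^c)}\le e^{-c|\xi_k|^2}+Ce^{-cT^2}$. It remains to show $\|f(t)-u\|_{L^1}\le CT^{d/2}\eta^{1/2}$, where $\eta=\|f(t)-u\|$. On $D_T\cup\{|v|\le\eta^{-1/4}\}$, use the Cauchy--Schwarz inequality. On the complement $u=0$, and the mass of $f(t)$ is at most $C\eta^{1/2}$ by conservation of energy.
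\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
(i) Let $A\ge1$ be a large constant. If $T\le AN^{1/3}$, use \eqref{eq:tail}. Otherwise take $k$ on the first coordinate axis, with $k_1>N$ minimal subject to $|\xi_k|\ge N^{2/3}$. Then $|\xi_k|\le7N^{2/3}$. By \eqref{eq:flow}, the right side of \eqref{eq:mode} is at least
\[
e^{-CN^{2/3}}-e^{-cN^{4/3}}-Ce^{-cA^2N^{2/3}},
\]
with constants independent of $A$. The first term dominates when $A$ and $N$ are large. Since $T\le N$, the claim follows.

(ii) By \eqref{eq:fup}, Lemma~\ref{lem:cons} applies to $f(s)$, uniformly for $s\le t$, with $y_0=\sqrt{2X}$. Its right side is at most $e^{-cN^{2/3}}$ for large $N$. Let $\eta(s)=\|u(s)-f(s)\|_{L^1(D_T)}$. As long as $\eta\le1$, \eqref{eq:Gbounds} gives
\[
\eta(s)\le e^{-cN^{2/3}}+CN^{1/3}(\log N)^{3d}\int_0^s\eta(s')\,ds' .
\]
By Gronwall's inequality, $\eta\le e^{-cN^{2/3}/2}$ for large $N$. So $u$ exists on $[0,t]$ and obeys this bound there. Finally, $\|u-f\|\le CN^{d/2}\eta+\|P_Nf-f\|$.
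\end{proof}

\subsection{Optimal rate in the training error}
Following~\cite{LJLH}, consider Gaussians $G,G'$ of unit mass with centers in $[-1,1]^d$ and standard deviations in $[0.8,1.2]$. Let $\mathcal D$ consist of all functions $\frac12(G+G')$ and $(1+P)G$, where $P$ is a polynomial of degree at most two with coefficients in $[0,1]$. Put
\[
\err(g)=\|Q^{nn}(g,g)-Q(g,g)\|.
\]
We use the absolute error because $Q(G,G)=0$. We require it to be small on the whole family $\mathcal D$, so finite sampling plays no part in the lower bound.

\begin{theorem}\label{thm:train}
Let $f_0=\frac12(G_{p_0}+G_{p_1})\in\mathcal D$ with $p_0<p_1$. Let $\varepsilon$ be small and $\ell=\log(1/\varepsilon)$.
\begin{enumerate}
\item[(i)] Every network with $\sup_{\mathcal D}\err\le\varepsilon$ satisfies
\[
\sup_{s\le t}\err(f(s))\le C\big(1+\|Q^{nn}\|\big)e^{-c\sqrt\ell}.
\]
\item[(ii)] There is a network, independent of $f_0$ and $t$, with $N\le C\ell$, $\|Q^{nn}\|\le\ell^C$ and $\sup_{\mathcal D}\err\le\varepsilon$, such that
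\[
\sup_{s\le t}\err(f(s))\ge e^{-C\sqrt\ell}\qquad\text{and}\qquad\|f(t)-u\|\ge e^{-C\sqrt\ell}
\]
for every admissible $u$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\mathcal E$ be the symmetrization of $Q^{nn}-Q$, and let $g_z(v)=e^{-|v|^2/(2z)}$. On the disc $U=\{|z-\frac32|<\frac32\}$ we have $|g_z(v)|\le e^{-|v|^2/6}$. So $F(z,z')=\mathcal E(g_z,g_{z'})$ is a holomorphic $L^2$-valued function on $U^2$, bounded by $C(1+\|Q^{nn}\|)$. By polarization, $\|F\|\le C\varepsilon$ on $I^2$, where $I=[0.64,1.44]$.

Let $p_0\le q\le p$. Since $1/p\le1/q\le1.44$, there is $\vartheta\in[0,1]$ such that the map $\phi(z)=\vartheta z+1.44(1-\vartheta)$ sends $1/p$ to $1/q$. It also maps $U$ into $U$ and $I$ into $I$. Let $\varpi$ be the harmonic measure of $I$ in $U\setminus I$, extended by $1$ on $I$. By Hopf's lemma at $z=0$, $\varpi(z)\ge cz$ for $0<z\le1.44$. The two-constants theorem~\cite{Ra}, applied to the subharmonic function $\log\|F(z,\phi(z))\|$, gives
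\[
\|\mathcal E(G_p,G_q)\|\le C\big(1+\|Q^{nn}\|\big)p^de^{-c\ell/p}.
\]
Now $e^{-c\ell/p}\le e^{Xp-2\sqrt{cX\ell}}$. Integrate against $\mu_s\otimes\mu_s$ and use \eqref{eq:fup}.

(ii) Take $Q^{nn}=Q^G$ with $T=\sqrt N$. Each $g\in\mathcal D$ satisfies the hypothesis of Lemma~\ref{lem:cons} for every $y_0$, with a fixed $\kappa$ and $A=Ce^{Cy_0^2}$. Choosing $y_0=c'T$ with $c'$ small gives $\sup_{\mathcal D}\err\le e^{-cN}$ for large $N$. We set $N=\lceil\ell/c\rceil$. The norm bound follows from \eqref{eq:Gbounds}.

Apply \eqref{eq:mode} and \eqref{eq:flow} with $k=(N+1,0,\dots,0)$. As $|\xi_k|\sim\pi\sqrt N$, the subtracted terms are $O(e^{-cN})$. Hence $\|f(t)-u\|\ge e^{-C\sqrt N}$ for all admissible $u$. One admissible function is
\[
u=f_0\mathbf 1_{D_T}+\int_0^tQ^{nn}(f(s),f(s))\,ds .
\]
It satisfies $\|f(t)-u\|\le Ce^{-cN}+t\sup_{s\le t}\err(f(s))$, which gives the remaining bound.
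\end{proof}

\begin{remark*}
Both limits are caused by the dependence of the kernel on the relative speed. For $\alpha=0$, the computation in Lemma~\ref{lem:formula} involves only $\lambda=0$, and $\mu_t$ stays in $[p_0,p_1]$. The proof of Theorem~\ref{thm:band}(ii), with $T=\sqrt N$ and $y_0=c'T$, then gives the error $e^{-cN}$. In the setting of Theorem~\ref{thm:train}, polarization gives $\err(f(s))\le3\varepsilon$ for all $s$.
\end{remark*}

\subsection{Random training samples}
Concentric pairs form a null set in $\mathcal D$, but the lower bounds are not confined to them. Let $f^z$ be the solution with datum $\frac12(G+G')$. Here $z$ lists the two centers and the two standard deviations, and is uniformly distributed in $Z=[-1,1]^{2d}\times[0.8,1.2]^2$.

\begin{theorem}\label{thm:random}
There is $t_0>0$ such that, for each $t\in(0,t_0]$,
\begin{equation}\label{eq:Elog}
\mathbb E\log|\hat f^z(t,\xi)|\ge-C(1+|\xi|)\qquad\text{for all }\xi .
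\end{equation}
Consequently, given $\eta>0$, the following hold for $f^z$ with probability at least $1-\eta$ and with constants depending on $\eta$: the bound of Theorem~\ref{thm:band}(i), for each fixed large $N$ and $T\in[1,N]$; and the lower bounds of Theorem~\ref{thm:train}(ii), for each fixed small $\varepsilon$.
\end{theorem}
\begin{proof}
\emph{Holomorphic dependence.} Write $\langle v\rangle=(1+|v|^2)^{1/2}$. Let $\mathcal U$ be a product of thin open ellipses around the intervals that make up $Z$. On $\mathcal U$ the datum $f^z_0$ is holomorphic in $z$ and $\int|f_0^z|e^{\langle v\rangle}dv\le C_0$. Define
\[
(n+1)f^z_{n+1}=\sum_{i+j=n}Q(f^z_i,f^z_j).
\]
By \eqref{eq:weak},
\[
\int|Q(g,h)|\langle v\rangle^kdv\le2\iint|g(v)||h(v_*)|\big(\langle v\rangle+\langle v_*\rangle\big)^{k+1}dv_*dv .
\]
So the formal series $\sum_{n,k}t^n\frac{A^k}{k!}\int|f_n^z|\langle v\rangle^kdv$ is majorized, coefficient by coefficient, by the solution of
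\[
\partial_tV=2\partial_A(V^2),\qquad V(0,A)=C_0/(1-A).
\]
By the Cauchy--Kovalevskaya theorem, $V$ is analytic near the origin. Hence, for some $t_0,A_0>0$, the series $\sum t^nf_n^z$ converges in $L^1(e^{A_0\langle v\rangle}dv)$, uniformly for $|t|\le t_0$ and $z\in\mathcal U$. Its sum is a conservative solution of \eqref{eq:BE}.

The same majorant works for the bounded kernels $\Phi_\delta$. For these, the equation is a locally Lipschitz ODE in $L^1$, so for real $z$ the sum is the nonnegative Wild solution. Each coefficient converges as $\delta\to0$. The sum for $\delta=0$ is therefore nonnegative, and equals $f^z$. Thus $z\mapsto\hat f^z(t,\xi)$ extends holomorphically to $\mathcal U$, with a bound $C_1$ independent of $\xi$.

\emph{Subharmonicity.} Let $\varphi\le0$ be subharmonic on an ellipse containing a compact interval $I$, and let $x_0\in I$. We claim that $\int_I\varphi\,dx\ge C\varphi(x_0)$. By the Riesz decomposition~\cite{Ra}, it suffices to prove $\int_IH\,dx\le CH(x_0)$ when $H$ is a positive harmonic function or a Green function. Harnack's inequality does this unless $H$ has its pole in a fixed compact neighborhood of $I$. In that case the integral is bounded above and $H(x_0)$ is bounded below, uniformly in the pole. This proves the claim.

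Apply the claim in each variable to $\varphi(z)=\log(|\hat f^z(t,\xi)|/C_1)$. We obtain $\mathbb E\varphi\ge C\varphi(z^0)$, where $z^0$ has both centers at the origin and standard deviations $0.8$ and $1.2$. Since \eqref{eq:flow} holds at $z^0$, this proves \eqref{eq:Elog}.

By Markov's inequality for $-\varphi$, \eqref{eq:flow} holds at any one given $\xi$ with probability at least $1-\eta$, with $C$ depending on $\eta$. The proofs of the two lower bounds used only Lemma~\ref{lem:lower} and \eqref{eq:flow} at one frequency, determined by $N$ and $T$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For $0<\alpha\le1$ and $d\in\{2,3\}$, the Boltzmann equation acts on concentric mixtures of Maxwellians through a positive evolution of the mixing measure. This evolution turns a Gaussian spectrum into an exponential one at once. On such data the best error of a FourierSpecNet has exponent $N^{2/3}$, and Gaussian training data certify only the exponent $\sqrt{\log(1/\varepsilon)}$. These statements are asymptotic, and do not conflict with the percent-level errors reported in~\cite{LJLH}. They suggest adding narrow Gaussians to the training set when high accuracy is wanted.

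We have not matched the constants $c$ and $C$ in Section~\ref{sec:limits}. For non-concentric data our result is probabilistic and limited to short times. In particular, it does not cover the specific equal-temperature test of \cite[Section~4.2]{LJLH}. Inelastic collisions and angle-dependent kernels are not treated.

\appendix
\section{The radius of analyticity at large times}\label{app}
This appendix proves Theorem~\ref{thm:main}(iv). The following lemma shows that a very cold component grows, in the weight $e^{Xb}$, at the rate $-\nu$.

\begin{lemma}\label{lem:cold}
Fix $X>0$, $\kappa\ge0$ and $q_1\ge p_0$. Let $\psi>0$ be locally Lipschitz with $X\le(\log\psi)'\le X+\kappa$.
\begin{enumerate}
\item[(a)] For all $p_0\le q\le p$, $L_{p,q}\psi\ge-C_2\psi(p)$, where $C_2$ is independent of $\psi$ and $q_1$.
\item[(b)] As $p\to\infty$, uniformly in $q\in[p_0,q_1]$ and in $\psi$,
\[
2L_{p,q}\psi\ge\big(-\nu(1/q,X)+o(1)\big)\psi(p),
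\]
with equality if $\kappa=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\chi(b)=(1-\operatorname{dist}(b,\{p,q\})/p_0)_+$. Apply Lemma~\ref{lem:bounds}(b) to $\chi\psi$ and Lemma~\ref{lem:bounds}(c) to $(1-\chi)\psi$.

(b) We have $\psi(b)\le e^{-X(p-b)}\psi(p)$ for $b\le p$, and $\psi\le C\psi(p)$ on $[p,S]$. So \eqref{eq:bracket} is at most $C\min(1,\lambda)\psi(p)$ for every $x$. For fixed $\lambda$ and $\tau<1$, the point $b_{x(\tau)}(\lambda)\le(q_1+2\lambda)/(1-\tau)$ stays bounded, so the bracket is $o(\psi(p))$. By dominated convergence, $2L_{p,q}\psi=-J_q\psi+o(\psi(p))$.

Since $b_q(\lambda)=p+\lambda q/(q+\lambda)$,
\[
-J_q\psi\ge\psi(p)\int_0^\infty\big[w(\lambda)e^{X\lambda q/(q+\lambda)}-1\big]m_0\,d\lambda,
\]
with equality if $\kappa=0$. By \eqref{eq:nu}, the integral tends to $-\nu(1/q,X)$, uniformly in $q\le q_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
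Let $X_\infty=\inf_tX(t)=r(\infty)^2/2$.

\emph{Upper bound.} Suppose that $\Theta r_*^2/2<X<X_\infty$. From $\int b^{-1}d\mu_t=\Theta$ we get $\mu_t([p_0,2/\Theta])\ge p_0\Theta/2$. So at each time some $B_0\in[p_0,2/\Theta]$ has $W_t(B_0)\ge c$. Since $\bar X\ge X_\infty$, Lemma~\ref{lem:cascade} with $\Delta=\Delta_0$ gives $W_t(B)\le CB^{12}e^{-X_\infty B}$ for $B\ge200/\Theta$. Hence
\begin{equation}\label{eq:unif}
\sup_{t\ge0}E_t(X')<\infty\qquad\text{for every }X'<X_\infty .
\end{equation}

Let $\kappa=\bar X(1)+1$, $\psi(b)=e^{Xb}\min(1,e^{\kappa(b-B)})$ and $Y(t)=\int\psi\,d\mu_t$. By \eqref{eq:unif}, $Y$ is bounded. By \eqref{eq:bracket}, \eqref{eq:unif} and truncation, \eqref{eq:mu} holds for $\psi$, so $Y'=2\iint_{q<p}L_{p,q}\psi\,d\mu_t\,d\mu_t$. Since $\nu$ is concave in $\theta$, Jensen's inequality gives
\[
-\int\nu(1/q,X)\,d\mu_t(q)\ge-\nu(\Theta,X)=:\eta>0 .
\]
Also $|\nu(1/q,X)|\le Ce^{Xq}$. By \eqref{eq:unif} we can choose $q_1$ such that
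\[
\int_{q>q_1}\big(|\nu(1/q,X)|+2C_2\big)\,d\mu_t(q)\le\eta/4\qquad\text{for all }t .
\]
Lemma~\ref{lem:cold} then gives $P>q_1$, independent of $B$ and $t$, such that
\[
2\int_{q<p}L_{p,q}\psi\,d\mu_t(q)\ge\tfrac\eta2\psi(p)\qquad\text{for }p>P .
\]
For $p\le P$, use Lemma~\ref{lem:cold}(a) and $\psi(p)\le e^{(X+\kappa)P}e^{-\kappa B}$. Altogether,
\[
Y'\ge\tfrac\eta2\big(Y-C_3e^{-\kappa B}\big),
\]
with $C_3$ independent of $B$. By the choice of $\kappa$, $Y(1)\ge\mu_1([B,\infty))>C_3e^{-\kappa B}$ for large $B$. Then $Y$ is unbounded, a contradiction.

\emph{Sharpness.} By scaling we may assume $\Theta=1$, so that $p_0,p_1\to1$. We use $1/2$ as the lower bound for all supports, which makes the constants uniform. The function $1/p_0-1/b$ is nonnegative on the support of $\mu_t$, and its integral is $1/p_0-1$. So $\mu_t$ converges weakly to the point mass at $1$, uniformly in $t$. Below, $o(1)$ refers to this limit.

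Fix $0<X<r_*^2/2$ and let $\psi(b)=e^{Xb}$. Since $\nu(1,X)>0$, Lemma~\ref{lem:cold}(b) gives $\eta>0$, $\zeta\in(0,\frac12)$ and $P>2$ such that
\[
L_{p,q}\psi\le-\eta\psi(p)\qquad\text{for }p>P,\ |q-1|\le\zeta .
\]
Put $E=E_t(X)$ and $Y=\int_{b>P}\psi\,d\mu_t$, so that $E=e^X+Y+o(1)$. On any interval where $E$ is bounded, \eqref{eq:mu} holds for $\psi$ in integrated form. This follows by approximating $\psi$ by $e_n(Xb)$ and using Lemma~\ref{lem:bounds}(a).

The pairs with $p,q\le P$ contribute $o(1)$, because $L_{p,q}\psi$ is continuous and $L_{1,1}=0$. The pairs with $p>P$ and $|q-1|\le\zeta$, together with their mirror images, contribute at most $-2\eta(1-o(1))Y$. By Lemma~\ref{lem:bounds}(a), the others contribute at most $CY(Y+o(1))$. Hence, for $p_1/p_0$ close to $1$,
\[
E'\le o(1)-\eta Y+C_4Y^2 .
\]
The right side is negative when $E$ is near the level $e^X+\eta/(2C_4)$. Initially $E=e^X+o(1)$ is below this level. By \eqref{eq:expmom}, from any time at which $E$ is below the level, it stays bounded, hence continuous, for a further fixed time. So $E$ never reaches the level, and $X_\infty\ge X$. Letting $X\uparrow r_*^2/2$ completes the proof.
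\end{proof}

\begin{thebibliography}{99}
\bibitem{AGT} R. J. Alonso, I. M. Gamba and S. H. Tharkabhushanam, \emph{Convergence and error estimates for the Lagrangian-based conservative spectral method for Boltzmann equations}, SIAM J. Numer. Anal. 56 (2018).
\bibitem{BFG} R. O. Barrachina, D. H. Fujii and C. R. Garibotti, \emph{Temperature transform of the Boltzmann equation}, J. Stat. Phys. 45 (1986), 647--668.
\bibitem{Bo} A. V. Bobylev, \emph{The theory of the nonlinear spatially uniform Boltzmann equation for Maxwell molecules}, Soviet Sci. Rev. Sect. C 7 (1988).
\bibitem{DFT} L. Desvillettes, G. Furioli and E. Terraneo, \emph{Propagation of Gevrey regularity for solutions of the Boltzmann equation for Maxwellian molecules}, Trans. Amer. Math. Soc. 361 (2009).
\bibitem{EE} I. A. Ender and A. Ya. Ender, \emph{On a representation of Boltzmann equation}, Dokl. Akad. Nauk SSSR 193 (1970), 61--64.
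\bibitem{Er} M. H. Ernst, \emph{Nonlinear model-Boltzmann equations and exact solutions}, Phys. Rep. 78 (1981).
\bibitem{FM} F. Filbet and C. Mouhot, \emph{Analysis of spectral methods for the homogeneous Boltzmann equation}, Trans. Amer. Math. Soc. 363 (2011).
\bibitem{GHHH} I. M. Gamba, J. R. Haack, C. D. Hauck and J. Hu, \emph{A fast spectral method for the Boltzmann collision operator with general collision kernels}, SIAM J. Sci. Comput. 39 (2017).
\bibitem{GHL} Y. Gui, L.-B. He and L. Liu, \emph{A Fourier spectral method for the cutoff Boltzmann equation: convergence analysis and numerical simulation}, arXiv:2603.26220.
\bibitem{He} M. R. Herman, \emph{Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2}, Comment. Math. Helv. 58 (1983).
\bibitem{HQY} J. Hu, K. Qi and T. Yang, \emph{A new stability and convergence proof of the Fourier--Galerkin spectral method for the spatially homogeneous Boltzmann equation}, SIAM J. Numer. Anal. 59 (2021).
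\bibitem{LJLH} J. Y. Lee, G. J. Jung, B. C. Lim and H. J. Hwang, \emph{FourierSpecNet: Neural collision operator approximation inspired by the Fourier spectral method for solving the Boltzmann equation}, arXiv:2504.20408.
\bibitem{LM} X. Lu and C. Mouhot, \emph{On measure solutions of the Boltzmann equation, part I: moment production and stability estimates}, J. Differential Equations 252 (2012).
\bibitem{MW} S. Mischler and B. Wennberg, \emph{On the spatially homogeneous Boltzmann equation}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 16 (1999).
\bibitem{MS} S. Montgomery-Smith, \emph{Finite time blow up for a Navier--Stokes like equation}, Proc. Amer. Math. Soc. 129 (2001).
\bibitem{MP} C. Mouhot and L. Pareschi, \emph{Fast algorithms for computing the Boltzmann collision operator}, Math. Comp. 75 (2006).
\bibitem{MV} C. Mouhot and C. Villani, \emph{Regularity theory for the spatially homogeneous Boltzmann equation with cut-off}, Arch. Ration. Mech. Anal. 173 (2004).
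\bibitem{PR} L. Pareschi and G. Russo, \emph{Numerical solution of the Boltzmann equation I: spectrally accurate approximation of the collision operator}, SIAM J. Numer. Anal. 37 (2000).
\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{WC} H. Wang and Z. Cai, \emph{Learning the Boltzmann collision operator with structural constraints for fast kinetic simulation}, arXiv:2611.28864.
\end{thebibliography}

\end{document}
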